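# Data ordering for sequential Monte Carlo and a phase transition in $L_2$ path length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-tempered sequential Monte Carlo (SMC) absorbs observations in batches small enough to keep the $L_2$ distance between successive posteriors bounded. We ask how many steps are needed when the order of the observations may be chosen. For regular log-concave models in dimension $d$, we construct an order needing $O(\sqrt d)$ steps per doubling of the sample once the sample size exceeds a multiple of $d^2$. Neither $\sqrt d$ nor $d^2$ can be improved in general. For linear regression with Gaussian covariates, a random order needs $\Theta(d)$ steps per doubling, and the best order undergoes a phase transition. Absorbing the last half of $n$ observations takes $\Omega(d)$ steps in every order if $n\le cd^{3/2}$, and $\Theta(\sqrt d)$ steps in the best order if $n\ge Cd^{3/2}$.

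## 1 Introduction

An SMC sampler reaches its target through intermediate distributions, and its cost is roughly proportional to their number. Marion, Mathews and Schmidler [1] made this precise by proving finite sample error bounds for any path whose steps have bounded $L_2$ distance. For likelihood tempering of log-concave targets, the number of such steps scales as $\sqrt d$ [2, 3, 4]. Less is known about data tempering, which passes through partial posteriors and so evaluates only part of the likelihood at most steps. In fixed dimension, Chopin [5] showed that batches can grow in proportion to the data already absorbed. The regression experiment in [1] displays the resulting logarithmic path length, and shuffles the data between trials to assess sensitivity to their order.

We treat the order as something to be optimized. Our first result is that, for a broad class of models and any sufficiently large data set, a suitable order makes data tempering as short as any log-concave path, up to a constant factor. The order is computable in time linear in the number of observations. It uses whole observations only, so the fractional steps of the hybrid path in [1] are not needed.

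We then determine, in Bayesian linear regression with Gaussian covariates, how much is gained and when. The gain over a random order is a factor of order $\sqrt d$. It is absent for small samples and appears in full as the sample size changes by a constant factor near $d^{3/2}$. We know of no earlier bounds on the length of an optimally ordered path of partial posteriors.

## 2 Path length bounds for data tempering

This section states the two main results. Their proofs are in the appendices.

### 2.1 Notation

Let $\ell_1,\dots,\ell_n$ be the negative log-likelihoods of the observations, as functions of $\theta\in\mathbb R^d$. The prior density is proportional to $e^{-V}$ and may be flat. A subscript $I\subset[n]=\{1,\dots,n\}$ on a per-observation quantity denotes its sum over $I$. The partial posteriors are $\pi_I\propto e^{-V-\ell_I}$, and the target is $\pi=\pi_{[n]}$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

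**$L_2$ distance:** Put $D(\nu|\mu)=\log\|\nu/\mu\|^2_{L_2(\mu)}$ and fix $\mathcal E\in(0,1)$. A step from $\mu$ to $\nu$ is *admissible* if $D(\nu|\mu)\le\log(1/\mathcal E)$. This is the condition of [1], and says that the limiting relative effective sample size is at least $\mathcal E$.

**Path length:** A *data-tempered path* of length $S$ is a chain $I_0\subset\dots\subset I_S=[n]$ whose partial posteriors are proper and whose steps are admissible. Let $S_{\rm best}(k)$ be the least length of such a path with $|I_0|\le k$. Let $S_{\rm arr}(k)$ be the least length in the order of arrival, meaning that $I_0=[k]$ and every $I_s$ is an initial segment of $[n]$. Either is infinite if no path exists.

**Constants:** The positive constants $c,C$ depend only on $\mathcal E$ and may change between appearances. The symbol $\lesssim$ hides an absolute constant.

### 2.2 Bounds for arbitrary data

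Suppose that $V$ and the $\ell_i$ are convex and $C^2$, and that $\ell_{[n]}$ has a minimizer with nonsingular Hessian. The $L_2$ distance is affine invariant. We may therefore choose coordinates so that $g_i=\nabla\ell_i(0)$ and $H_i=\nabla^2\ell_i(0)$ satisfy
$$g_{[n]}=0,\qquad H_{[n]}=n\,\mathrm{Id}.$$
For some $K\ge1$ and every $i$, we assume:

**AS1.** $\|g_i\|^2\le Kd$ and $\|H_i\|\le Kd$.

**AS2.** $H_i/3\preceq\nabla^2\ell_i(\theta)\preceq3H_i$ whenever $\|\theta\|^2\le1/(Kd)$.

AS1 limits the influence of single observations. AS2 lets the curvature vary by a constant factor, so the posterior need not be nearly Gaussian. The data need not come from the model.

**Theorem 1 (Path length for a balanced order).** *Assume AS1 and AS2. Let $CKd^2\le k\le n/2$ and $\|\nabla V(0)\|^2\le kd$. Given the $g_i$ and $H_i$, a randomized algorithm finds, in expected time $n\cdot\mathrm{poly}(K,d)$, a data-tempered path with $|I_0|\le k$,*
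$$S\le C\sqrt d\,\log(n/k)\qquad\text{and}\qquad\sum_{s=1}^S|I_s|\le Cn\sqrt d .$$
*If also $\nabla^2V\preceq k\,\mathrm{Id}$ and $n\ge Ck$, then every admissible sequence of log-concave distributions from $\pi_{I_0}$ to $\pi$ has at least $c\sqrt d\log(n/k)$ steps.*

The proof, in Appendix A.1, repeatedly halves the data so that the scores $g_i$ nearly cancel within each part. The halving uses the Gram–Schmidt walk [6], with the augmented vectors introduced for experimental design in [7]. Related balancing ideas have been used to order examples for stochastic gradient descent [8] and to thin samples [9]. The lower bound is an entropy argument in the spirit of the $\sqrt d$ bound for annealing in [2]. Section 3.2 shows that the requirement $k\gtrsim d^2$ cannot be weakened.

### 2.3 Bounds for random data

Now let $y_i=x_i^T\theta^*+\epsilon_i$, with independent $x_i\sim N_d(0,\Sigma)$ and $\epsilon_i\sim N(0,1)$, where $\Sigma$ is nonsingular. Take a flat prior and $\ell_i(\theta)=(y_i-x_i^T\theta)^2/2$. The observations are exchangeable, so the order of arrival is a random order.

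**Theorem 2 (Phase transition for the best order).** *Let $d\to\infty$ with $d\log^2d\le k\le n/2$ and $\log n\le d^{1/4}$. With probability tending to one:*

1. *$cd\log(n/k)\le S_{\rm arr}(k)\le Cd\log(n/k)$.*
2. *If $k\ge Cd^{3/2}$, then $c\sqrt d\log(n/k)\le S_{\rm best}(k)\le C\sqrt d\log(n/k)$.*
3. *If $n\le cd^{3/2}$, then $S_{\rm best}(k)\ge cd$.*

In particular, within this range of $n$,
$$S_{\rm best}(\lfloor n/2\rfloor)=\begin{cases}\Theta(d),&n\le cd^{3/2},\\ \Theta(\sqrt d),&n\ge Cd^{3/2}.\end{cases}$$
Part 3 holds even though the starting set, the order and the batch boundaries may all be chosen after seeing the data.

The exponent $3/2$ has an informal explanation. Adding $m$ typical observations to $j$ earlier ones contributes about $md/j$ to $D$ by moving the mean, and about $(m^2d+md^2)/j^2$ by changing the covariance. The first term limits random batches to size $j/d$. It can be removed by making the scores cancel, but substantial cancellation among generic vectors in $\mathbb R^d$ takes on the order of $d$ of them. The second term permits batches that large only when $j\gtrsim d^{3/2}$.

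The proof is in Appendix A.2. Part 2 rests on a partition of Gaussian vectors into about $\sqrt d$ groups with nearly equal sums, with as few as $O(d)$ vectors per group. Turner, Meka and Rigollet [10] used the second moment method for the two-group problem. Our second moment estimate yields only a success probability that is exponentially small in $\sqrt d$. We amplify it by concentration of measure, a device used by Frieze [11].

## 3 Order selection and complexity

On an admissible path of length $S$, SMC attains a fixed accuracy with $O(\log S)$ particles, each moved for a warm-start mixing time at each step ([1]; see also [4, Theorem 2.2]). A likelihood evaluation under $\pi_I$ involves $|I|$ observations. Define the *work* of a path as the number of observations involved, summed over its steps.

In the setting of Theorem 2 with $k\ge Cd^{3/2}$, Appendix A.2 gives the following comparison of paths from $\pi_{[k]}$ to $\pi$.

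| Path | Steps | Work |
|---|---|---|
| Likelihood tempering | $\Omega(\sqrt d\log(n/k))$ | $\Omega(n\sqrt d\log(n/k))$ |
| Data tempering, random order | $\Theta(d\log(n/k))$ | $\Omega(nd)$ |
| Data tempering, balanced order | $\Theta(\sqrt d\log(n/k))$ | $O(n\sqrt d)$ |

A balanced order therefore combines the step count of tempering with the cheap early steps of data tempering. The table excludes mixing times and the cost of finding the order.

### 3.1 Logistic regression example

Here $\ell_i(\theta)=f_i(x_i^T\theta)$ with $|f_i'|\le1$, $0<f_i''\le1/4$ and $|f_i'''|\le f_i''$. Let $\hat\theta$ be the maximum likelihood estimate, and suppose that the leverages satisfy
$$x_i^T\big[\nabla^2\ell_{[n]}(\hat\theta)\big]^{-1}x_i\le Kd/n\quad\text{for all }i.$$
In the coordinates of Section 2.2 this reads $\|x_i\|^2\le Kd$, which gives AS1. On the ball in AS2, each linear predictor moves by at most one. Thus $f_i''$ changes by a factor of at most $e$, and AS2 holds. Theorem 1 applies with no further condition on the data.

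### 3.2 One-way layout example

Take $d$ groups of $q$ observations, where $\sqrt d\le q\le d$, so that $n=dq$. Model the responses in group $j$ as $N(\theta_j,1)$, with a flat prior. In each group, let $\lceil n^{1/4}\rceil$ responses equal one and the rest equal zero. After normalization, AS1 and AS2 hold with $K=1$.

**Proposition 3.** *For these data, $S_{\rm best}(n/2)\ge cd/n^{1/4}$.*

The proof is in Appendix B. This bound is of larger order than $\sqrt d$ whenever $n=o(d^2)$. The sample size needed for $O(\sqrt d)$ steps per doubling is thus of order $d^2$ in the worst case, against $d^{3/2}$ for Gaussian data.

## 4 Conclusion

The linear dependence of data tempering on dimension is caused by noise in the scores of a batch. Reordering removes it in large samples, while in small samples no order can.

These results concern the geometry of paths, and we claim no practical speedup. The algorithm of Theorem 1 uses the maximum likelihood estimate, which in some problems offers other shortcuts, such as a Laplace approximation. Part 2 of Theorem 2 is nonconstructive. We do not know whether its orders can be found efficiently when $d^{3/2}\ll n\ll d^2$.

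## Appendix A. Proof of Theorems

The lemmas used here are proved in Appendices C and D. Throughout, $A\ge2$ is a constant chosen sufficiently large in terms of $\mathcal E$.

### A.1 Proof of Theorem 1

Let $b=\lceil A^2Kd^2\rceil$, assume $k\ge4b$, and let $T$ be the power of two in $[A\sqrt d,2A\sqrt d)$. Write $n_j=2^{-j}n$ and choose $J$ with $n_J\in(k/4,k/2]$.

*Construction.* To halve a set, split it according to the signs from Lemma C.1. Start with $F_0=[n]$. For $j=1,\dots,J$, halve $F_{j-1}$ into $F_j$ and $F_j'$, then halve $F_j'$ recursively into $T$ batches. The path starts at $I_0=F_J$ and adds these batches one at a time: first those of $F'_J$, then those of $F'_{J-1}$, and so on.

*Balance.* We claim that every set $F$ at depth $j$ of this tree satisfies
$$\tfrac12n_j\mathrm{Id}\preceq H_F\preceq\tfrac32n_j\mathrm{Id},\qquad\tfrac12n_j\le|F|\le\tfrac32n_j,\qquad\|g_F\|\lesssim\sqrt{b+n_j}/A.\tag{A.1}$$
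Put $\tilde H_i=\mathrm{diag}(H_i,1)$, and let $\epsilon_j$ be the largest value of $\|\tilde H_F/n_j-\mathrm{Id}\|$ at depth $j$. Then $\epsilon_0=0$. While $\epsilon_j\le1/2$, Lemma C.1 gives
$$\epsilon_{j+1}-\epsilon_j\lesssim\sqrt{Kd\log(2d)/n_j}.$$
At every depth used, $n_j\ge b/T\ge AKd^{3/2}/2$. The bounds form a geometric series with sum $\lesssim A^{-1/2}$, which proves the first two claims for large $A$.

Let $\gamma_j$ be the largest $\|g_F\|$ at depth $j$. Then $\gamma_0=0$, and Lemma C.1 gives $\gamma_{j+1}-\gamma_j/2\lesssim\sqrt{b+n_j}/A$. The third claim follows by induction, since $b+n_j\le2(b+n_{j+1})$.

*Admissibility.* Consider the step that adds a batch $B\subset F_j'$ to the current set $I$. Put $h=n_j$, so that $h>k/4\ge b$. The set $I$ consists of $F_j$ and fewer than $T$ batches. Hence (A.1) gives
$$H_I\succeq\frac h2\mathrm{Id},\qquad\|\nabla V(0)+g_I\|\lesssim\sqrt{hd},\qquad\|g_B\|\lesssim\frac{\sqrt h}{A},\qquad\|H_B\|\lesssim\frac{h}{A\sqrt d}.$$
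Since $Ad/h\le1/(Kd)$, AS2 applies on the ball of radius $\sqrt{Ad/h}$. Lemma D.2, with $U=V+\ell_I$ and $f=\ell_B$, gives $D(\pi_{I\cup B}|\pi_I)\lesssim1/A$. The step is therefore admissible.

We have $|I_0|\le k$, $S=JT\le C\sqrt d\log(n/k)$ and $\sum_s|I_s|\lesssim T\sum_jn_j\le Cn\sqrt d$. The sets that are halved have total size $\lesssim n\log(2T)$, which gives the running time.

*Lower bound.* Let $\mathrm{Ent}$ denote differential entropy. Lemma D.2 with $f=0$ bounds $\mathrm E\|\theta\|$ by $C\sqrt{d/n}$ under $\pi$ and by $C\sqrt{d/k}$ under $\pi_{I_0}$. With $\beta=\sqrt{nd}$, nonnegativity of relative entropy gives
$$\mathrm{Ent}(\pi)\le\beta\,\mathrm E_\pi\|\theta\|+\log\int e^{-\beta\|\theta\|}d\theta\le Cd-\tfrac d2\log n .$$
Let $U=V+\ell_{I_0}$, shifted so that $U(0)=0$. Then $\mathrm{Ent}(\pi_{I_0})=\mathrm EU+\log\int e^{-U}$. By convexity, $\mathrm EU\ge-\|\nabla U(0)\|\,\mathrm E\|\theta\|\ge-Cd$. On the ball of radius $\sqrt{d/k}$ we have $\|\nabla^2U\|\lesssim k$, and so $U\lesssim d$. That ball has volume at least $(c/k)^{d/2}$. Therefore
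$$\mathrm{Ent}(\pi_{I_0})-\mathrm{Ent}(\pi)\ge\tfrac d2\log(n/k)-Cd.$$
For $n\ge Ck$, Lemma D.3 completes the proof. ∎

### A.2 Proof of Theorem 2

By affine invariance we may take $\Sigma=\mathrm{Id}$ and $\theta^*=0$. The $y_i$ are then standard normal and independent of the $x_i$. Let $X_I$ be the matrix with rows $x_i^T$, $i\in I$, and let $Y_I$ be the corresponding vector of responses. Put
$$M_I=X_I^TX_I,\qquad G_I=X_I^TY_I,\qquad\theta_I=M_I^{-1}G_I,$$
so that $\pi_I=N(\theta_I,M_I^{-1})$. For a step from $I$ to $I\cup B$, define
$$r=Y_B-X_B\theta_I,\qquad v=X_B^Tr=G_B-M_B\theta_I,\qquad u=M_I^{-1/2}v,\qquad\Lambda=M_I^{-1/2}M_BM_I^{-1/2}.\tag{A.2}$$
By Lemma D.1, $D\le\|\Lambda\|_F^2+\|u\|^2$, and an admissible step has $\|\Lambda\|_F^2+\|u\|^2\le C$.

The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [12]. Also, given the responses, $G_I$ is distributed as $N(0,\|Y_I\|^2\mathrm{Id})$. Union bounds show that, with probability tending to one, for all $i\le n$ and $k\le j\le n$,
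$$0.9d\le\|x_i\|^2\le1.1d,\qquad0.9j\,\mathrm{Id}\preceq M_{[j]}\preceq1.1j\,\mathrm{Id},\qquad\|G_{[j]}\|^2\le4jd.\tag{A.3}$$

**Part 1.** Let $I=[j]$ and $B=\{j+1,\dots,j+m\}$. Condition on the first $j$ observations, supposing that they satisfy (A.3), so that $\|\theta_I\|^2\lesssim d/j$. Rotate $\theta_I$ onto the first axis, and let $a$ be the first column of $X_B$. Then $r=Y_B-\|\theta_I\|a$ is independent of the other columns. Hence
$$\|v\|^2=(a^Tr)^2+\|r\|^2\chi^2_{d-1},\qquad r\sim N\big(0,(1+\|\theta_I\|^2)\mathrm{Id}\big).$$

It follows that $\|v\|^2\ge md/4$ except with probability $e^{-cm}+e^{-cd}$. Summed over $k\le j\le n$ and $j/d\le m\le n$, these probabilities total at most $Cde^{-c\log^2d}+n^2e^{-cd}\to0$. An admissible step has $\|v\|^2\le Cj$. So every admissible step has $m\le Cj/d$, which gives the lower bound on $S_{\rm arr}$. Summing $j\ge cdm$ over the steps also shows that the work is at least $cnd$.

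For the upper bound, take $m=\lceil j/(Ad)\rceil\ge(\log^2d)/A$, truncating the last batch at $n$. Except with probability $Ce^{-c\log^2d}$ per step,
$$\|a\|^2,\ \|Y_B\|^2\le2m,\qquad(a^TY_B)^2\le2md,\qquad\chi^2_{d-1}\le2d,\qquad\|M_B\|\lesssim m+d.$$
Then $\|u\|^2\lesssim md/j$ and $\|\Lambda\|_F^2\lesssim\min(m,d)(m+d)^2/j^2\lesssim md/j$, so $D\lesssim1/A$. There are at most $Cd\log(n/k)\le Cd^{5/4}$ steps, and a union bound applies.

**Part 2.** For any $I_0$ with $|I_0|\le k$, (A.3) gives
$$\det M_{I_0}\le(\operatorname{tr}M_{I_0}/d)^d\le(1.1k)^d,\qquad\det M_{[n]}\ge(0.9n)^d.$$
The entropy must therefore fall by at least $\frac d2\log\frac{9n}{11k}\gtrsim d\log(n/k)$. Lemma D.3 gives the lower bound. It does so for every log-concave path, including likelihood tempering.

For the upper bound, choose integers $k=j_0<j_1<\dots<j_p=n$ with successive ratios in $[2,4]$. Apply Lemma C.2 to each block of observations between consecutive indices. Its size condition holds because $k\ge Cd^{3/2}$. Since $p\lesssim d^{1/4}$, all the partitions exist with probability tending to one. Add the blocks in turn, one batch at a time.

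Consider a step within the block that follows index $j$. By Lemma C.2 and (A.3), each of its $T=\lceil A\sqrt d\rceil$ batches has
$$\|G_B\|\lesssim\sqrt j/A,\qquad\|M_B\|\lesssim j/(A\sqrt d).$$
The current set $I$ has $M_I\succeq0.9j\,\mathrm{Id}$ and $\|G_I\|\lesssim\sqrt{jd}+T\sqrt j/A\lesssim\sqrt{jd}$. Thus $\|\theta_I\|\lesssim\sqrt{d/j}$. By (A.2), both $\|u\|$ and $\|\Lambda\|_F$ are $\lesssim1/A$, so the step is admissible. The path has $pT\le C\sqrt d\log(n/k)$ steps and work at most $T\sum_ij_i\le2Tn$.

**Part 3.** Consider any data-tempered path with $|I_0|\le n/2$. Since $M_I\preceq1.1n\,\mathrm{Id}$ for every $I$, each step satisfies
$$\|X_B^Tr\|^2\le Cn,\qquad|B|(0.9d)^2\le\|M_B\|_F^2\le Cn^2.\tag{A.4}$$
If $n\le cd^{3/2}$ with $c$ small, every batch therefore has $|B|\le d/50$.

Let $m_0=d/(64\log n)$. With probability tending to one, for all sets $B$ and all vectors $w$,
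$$\|X_B^Tw\|\ge\begin{cases}\frac12\sqrt d\,\|w\|,&|B|\le m_0,\\ d^{0.4}\|w\|,&|B|\le d/50.\end{cases}\tag{A.5}$$
For the first line, use the singular value bound with $t=\sqrt d/4$. There are at most $2e^{d/64}$ sets, and each fails with probability at most $2e^{-d/32}$.

For the second line, take a $(1/d)$-net of the unit sphere of $\mathbb R^B$ with at most $(3d)^{|B|}$ points. Over all $B$ there are at most $2(3nd)^{d/50}\le2d^{0.06d}$ net points. For each, $X_B^Tw$ is standard Gaussian in $\mathbb R^d$. Bounding its density gives
$$\Pr(\|X_B^Tw\|\le2d^{0.4})\le(4d^{-0.1})^d.$$
The union bound tends to zero. Passing from the net to the sphere loses at most $\|X_{[n]}\|/d\le1$, which proves (A.5).

Now let $\mathrm{RSS}(I)=\min_\theta\|Y_I-X_I\theta\|^2$. Evaluating at $\theta_I$ shows that a step increases RSS by at most $\|r\|^2$. The variable $\|Y_{[n]}\|^2-\mathrm{RSS}([n])$ is $\chi^2_d$, and $\Pr(|y_i|\ge1/4)>0.8$. So, with probability tending to one, that variable is at most $2d$ and at least $3n/4$ responses have $|y_i|\ge1/4$. Since $\mathrm{RSS}(I_0)\le\|Y_{I_0}\|^2$, the residuals of the steps satisfy
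$$\sum_{s=1}^S\|r_s\|^2\ge\sum_{i\notin I_0}y_i^2-2d\ge\frac n{64}-2d\ge\frac n{100}.$$

By (A.4) and (A.5), a batch with $|B|\le m_0$ contributes at most $Cn/d$ to this sum. There are at most $n/m_0$ larger batches, each contributing at most $Cn/d^{0.8}$. Together they contribute at most $Cnd^{-0.3}\log d=o(n)$. Hence $n/100\le CSn/d+o(n)$, and $S\ge cd$. None of the events used depends on the path. ∎

## Appendix B. Examples

**Proof of Proposition 3.** Let $p=\lceil n^{1/4}\rceil$, so that $p\le q\le p^2$. Suppose that before a step, group $j$ has $a_j\ge1$ observations, including $b_j$ ones. Suppose the step adds $\alpha_j$ observations, including $\beta_j$ ones. In (A.2), $\Lambda$ is diagonal with entries $\lambda_j=\alpha_j/a_j$, and $u_j=(\beta_j-\lambda_jb_j)/\sqrt{a_j}$. Lemma D.1 gives $\sum_j(\lambda_j^2+u_j^2)\le C$.

Since $\beta_j$ is an integer,
$$\beta_j\le\beta_j^2=(\lambda_jb_j+\sqrt{a_j}\,u_j)^2\le2p^2(\lambda_j^2+u_j^2).$$
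Each step therefore adds at most $Cp^2$ ones. If $I_0$ omits at least $dp/4$ ones, then $S\ge cd/p$, as required.

Otherwise put $\phi_j=b_j-a_jp/q$. Initially $\sum_j\phi_j\ge3dp/4-dp/2$, so $\|\phi\|\ge p\sqrt d/4$. At the end $\phi=0$. A step replaces $\phi_j$ by $(1+\lambda_j)\phi_j+\sqrt{a_j}\,u_j$, and so reduces $\|\phi\|$ by at most $C\sqrt q$. Hence $S\ge cp\sqrt{d/q}\ge cd/n^{1/4}$. ∎

## Appendix C. Balancing Results

**Lemma C.1.** *Assume AS1, let $b\ge1$ be an integer, and put $\tilde H_i=\mathrm{diag}(H_i,1)$. For any $F\subset[n]$, signs $z_i=\pm1$ can be found in expected time $|F|\,\mathrm{poly}(b,d)$ such that*
$$\Big\|\sum_{i\in F}z_ig_i\Big\|^2\lesssim Kd^2\Big(1+\frac{|F|}b\Big),\qquad\Big\|\sum_{i\in F}z_i\tilde H_i\Big\|^2\lesssim Kd\log(2d)\,\|\tilde H_F\|.$$

*Proof.* Given vectors $w_i$ of norm at most one, the Gram–Schmidt walk [6, Theorem 1.3] produces random signs in polynomial time with $\mathrm E\exp\langle t,\sum z_iw_i\rangle\le e^{20\|t\|^2}$ for all $t$. Split $F$ into $\lceil|F|/b\rceil$ blocks of size at most $b$. Run the walk independently on each block with $w_i=(g_i/\sqrt{Kd},\,e_i)/\sqrt2$, where the $e_i$ are coordinate vectors.

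The signed score sum of each block has mean zero and expected squared norm at most $80Kd^2$. This gives the first bound in expectation.

Moreover, $\mathrm Ee^{\langle a,z\rangle}\le e^{40\|a\|^2}$ for all $a\in\mathbb R^F$. For such a vector, Talagrand's comparison inequality [13, Section 8.6] states that
$$\mathrm E\sup_{a\in\mathcal T}\langle a,z\rangle\lesssim\mathrm E\sup_{a\in\mathcal T}\langle a,\gamma\rangle$$
for every bounded set $\mathcal T$, where $\gamma$ is standard Gaussian. The operator norm of $\sum z_i\tilde H_i$ is a supremum of this form. The bound for matrix Gaussian series [14, Chapter 4] then gives
$$\mathrm E\Big\|\sum z_i\tilde H_i\Big\|\lesssim\mathrm E\Big\|\sum\gamma_i\tilde H_i\Big\|\le\Big(2\log(2d+2)\,\Big\|\sum\tilde H_i^2\Big\|\Big)^{1/2}.$$
Finally, $\tilde H_i^2\preceq Kd\,\tilde H_i$. By Markov's inequality, both bounds hold with probability at least $1/2$. We repeat until they do. ∎

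**Lemma C.2.** *For each $A\ge2$ there is $L$ with the following property. Let $T=\lceil A\sqrt d\rceil$ and $m=N/T\ge Ld$. Let $(x_i,y_i)$, $i\le N$, be independent standard Gaussian vectors in $\mathbb R^{d+1}$. With probability $1-O_A(d^{-1/2})$, there is a partition $B_1,\dots,B_T$ of $[N]$ such that, in the notation of Appendix A.2,*
$$\|G_{B_t}\|\le\frac{\sqrt N}A+\frac4T\|G_{[N]}\|\qquad\text{and}\qquad\|M_{B_t}\|\le64m\qquad\text{for all }t.$$

*Proof.* We may assume that $d$ is large in terms of $A$.

*Step 1: conditioning on the responses.* A labelling $\sigma:[N]\to[T]$ defines batches $B_t=\sigma^{-1}(t)$ and weights $W_t=\sum_{B_t}y_i^2$. Call it *good* if, for all $t$,
$$|B_t|\le2m,\qquad\frac m2\le W_t\le2m,\qquad\sum_{B_t}y_i^4\le4m,\qquad\sum_{B_t}y_i^8\le200m.$$
For uniform $\sigma$ and random $y$, these four sums have means $m,m,3m,105m$ and variances $\lesssim m$. By Chebyshev's inequality, $\sigma$ fails to be good with probability $\lesssim T/m=O_A(d^{-1/2})$. By Markov's inequality, at least half of all labellings are good, except on a set of $y$ of probability $O_A(d^{-1/2})$. Fix $y$ outside that set.

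For good $\sigma$, let $f_t\in\mathbb R^N$ be the unit vector with entries $y_i1\{\sigma_i=t\}/\sqrt{W_t}$. Define
$$P_\sigma=\sum_tf_tf_t^T-yy^T/\|y\|^2.$$
This is an orthogonal projection of rank $T-1$, and $P_\sigma y=0$. With $X=X_{[N]}$,
$$G_{B_t}-\frac{W_t}{\|y\|^2}G_{[N]}=\sqrt{W_t}\,X^TP_\sigma f_t,\qquad\frac{W_t}{\|y\|^2}\le\frac4T .$$
It therefore suffices to find a good $\sigma$ with
$$\|P_\sigma X\|_F\le\sqrt{T/2}\,/A,\qquad\max_t\|X_{B_t}\|\le8\sqrt m.\tag{C.1}$$

*Step 2: a planted law.* Let $\Gamma$ be the standard Gaussian law of $X$. Let $\mathcal G$ be the set of matrices for which some good $\sigma$ has $\|P_\sigma X\|_F\le1$ and $\max_t\|X_{B_t}\|\le7\sqrt m$.

Let $\Gamma_\sigma$ be the law of $X=Z-(1-1/d)P_\sigma Z$ with $Z\sim\Gamma$. Its columns are independent $N(0,\mathrm{Id}-\rho P_\sigma)$, where $\rho=1-d^{-2}$. Under this law, $\mathrm E\|P_\sigma X\|_F^2=(T-1)/d\to0$. By the singular value bound,
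$$\|X_{B_t}\|\le\|Z_{B_t}\|+\|P_\sigma Z\|\le7\sqrt m\quad\text{for all }t,$$
except with probability $2(T+1)e^{-m/2}$. So the average $\bar\Gamma$ of $\Gamma_\sigma$ over good $\sigma$ has $\bar\Gamma(\mathcal G)\ge1/2$.

*Step 3: reduction to overlaps.* Gaussian integration shows that $\int(d\bar\Gamma/d\Gamma)^2d\Gamma$ is the average, over pairs of good labellings, of
$$\det(\mathrm{Id}-\rho^2P_\sigma P_{\sigma'})^{-d/2}.$$
The eigenvalues of $P_\sigma P_{\sigma'}$ lie in $[0,1]$. Call their sum $\omega$. By convexity, $-\log(1-\rho^2x)\le2x\log d$ on $[0,1]$. On $[0,1/2]$ the same function is at most $2x$. Treating $\omega\le1/2$ and $\omega>1/2$ separately gives
$$\det(\mathrm{Id}-\rho^2P_\sigma P_{\sigma'})^{-d/2}\le e^{d\omega}+d^{-d/2}e^{2\omega d\log d}.\tag{C.2}$$

Let primes refer to $\sigma'$. Since $P_\sigma y=0$,
$$\omega=\sum_t\Big\|P_\sigma\Big(f_t'-\frac{y}{T\sqrt{W'_t}}\Big)\Big\|^2\le\sum_{s,t}\xi_{st}^2,\qquad\xi_{st}=\frac2m\sum_{i\in B_s}y_i^2\Big(1\{\sigma'_i=t\}-\frac1T\Big).$$
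The inequality uses $P_\sigma\preceq\sum_sf_sf_s^T$ and $W_sW_t'\ge m^2/4$. We substitute this bound for $\omega$ in (C.2). At the cost of a factor of two, we may then average over all $\sigma'$, with $\sigma$ fixed and good.

*Step 4: the second moment.* For uniform $\sigma'$, the indicators $1\{\sigma'_i=t\}$ form independent multinomial vectors and are negatively associated [15]. This implies that the mean of a product of nonnegative functions of disjoint sets of indicators, all increasing or all decreasing, is at most the product of the means. The $\xi_{st}$ are increasing functions of disjoint sets of indicators. Separating their positive and negative parts by Cauchy–Schwarz gives, for $a>0$,
$$\mathrm E\exp\Big(a\sum_{s,t}\xi_{st}^2\Big)\le\prod_{s,t}\mathrm Ee^{2a\xi_{st}^2}.\tag{C.3}$$

The Kearns–Saul inequality, proved in [16], states that a Bernoulli($q$) variable $\zeta$ satisfies
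$$\mathrm Ee^{\lambda(\zeta-q)}\le\exp\Big(\frac{(1-2q)\lambda^2}{4\log((1-q)/q)}\Big)\quad\text{for all real }\lambda.$$
For $q=1/T$ this is at most $e^{\lambda^2/(2\log d)}$, because $T-1\ge\sqrt d$. Hence $\mathrm Ee^{\lambda\xi_{st}}\le e^{8\lambda^2/(m\log d)}$. Averaging over $\lambda\sim N(0,8d\log d)$ gives, for $L\ge256$,
$$\mathrm Ee^{4\xi_{st}^2d\log d}\le(1-128d/m)^{-1/2}\le2.\tag{C.4}$$

Since $\sigma$ is good and $m\ge T$,
$$\mathrm E\xi_{st}^4\le\frac{16}{m^4}\Big(3\Big(\frac{4m}T\Big)^2+\frac{200m}T\Big)\lesssim\frac1{(mT)^2}.$$
The inequality $e^x\le1+xe^x$, Cauchy–Schwarz and (C.4) now give
$$\mathrm Ee^{2d\xi_{st}^2}\le1+2d\,(2\mathrm E\xi_{st}^4)^{1/2}\le e^{C_0/(LT)}\tag{C.5}$$
for an absolute constant $C_0$. There are $T^2=O_A(d)$ pairs $(s,t)$. Combining (C.2)–(C.5), for large $d$,
$$\int\Big(\frac{d\bar\Gamma}{d\Gamma}\Big)^2d\Gamma\le2\big(e^{C_0T/L}+d^{-d/2}2^{T^2}\big)\le4e^{C_0T/L}.$$
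By Cauchy–Schwarz and Step 2, $\Gamma(\mathcal G)\ge e^{-C_0T/L}/16$.

*Step 5: amplification.* Gaussian concentration [17] gives
$$\Gamma(\mathcal G)\,\Gamma\{X:\mathrm{dist}_F(X,\mathcal G)\ge\delta\}\le e^{-\delta^2/4}.$$
Take $\delta=\sqrt T/(2A)$ and $L\ge32C_0A^2$. Except with probability $16e^{-T/(32A^2)}$, the matrix $X$ is within Frobenius distance $\delta$ of $\mathcal G$. Both quantities in (C.1) are 1-Lipschitz in $X$, so for some good $\sigma$ they are at most $1+\delta$ and $7\sqrt m+\delta$. For large $d$, this gives (C.1). ∎

## Appendix D. Bounds on $L_2$ Distance

**Lemma D.1.** *For linear regression with a flat prior and $M_I$ nonsingular, in the notation (A.2), $D(\pi_{I\cup B}|\pi_I)\le\|\Lambda\|_F^2+\|u\|^2$. If the step is admissible, then $\|\Lambda\|_F^2+\|u\|^2\le C$.*

*Proof.* Choose coordinates $\eta$ in which $\pi_I$ is standard Gaussian and $\Lambda$ is diagonal, with entries $\lambda_j\ge0$. The importance weight is proportional to $\exp(u^T\eta-\eta^T\Lambda\eta/2)$. Computing its first two moments gives
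$$D=\sum_j\Big[\frac12\log\Big(1+\frac{\lambda_j^2}{1+2\lambda_j}\Big)+\frac{u_j^2}{(1+\lambda_j)(1+2\lambda_j)}\Big].$$
The upper bound follows. Admissibility forces every $\lambda_j\le C$, and then the $j$th summand is at least $c(\lambda_j^2+u_j^2)$. ∎

**Lemma D.2.** *Let $U$ and $f$ be convex and $C^2$, let $h,\kappa>0$, and put $R=\sqrt{Ad/h}$. Suppose that $\|\nabla U(0)\|\le\kappa\sqrt{hd}$ and $\|\nabla f(0)\|\le\kappa\sqrt h/A$. Suppose also that, for $\|\theta\|\le R$,*
$$\nabla^2U(\theta)\succeq\frac h6\mathrm{Id},\qquad\|\nabla^2f(\theta)\|\le\frac{\kappa h}{A\sqrt d}.$$
*If $A$ is large enough in terms of $\kappa$, then $\mu\propto e^{-U}$ and $\nu\propto e^{-U-f}$ are proper, $\mathrm E_\mu\|\theta\|\le2R$, and $D(\nu|\mu)=O_\kappa(1/A)$.*

*Proof.* For $s\in[0,2]$, let $U_s=U+sf$ and $Z(s)=\int e^{-U_s}$. Convexity along rays gives
$$\theta^T\nabla U_s(\theta)\ge\frac h6\|\theta\|\min(\|\theta\|,R)-3\kappa\sqrt{hd}\,\|\theta\|.$$
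The right side is at least $-14\kappa^2d$ inside the ball of radius $R$. For large $A$, it is at least $hR\|\theta\|/12$ outside. In particular, $Z(s)<\infty$.

Under the density $e^{-U_s}/Z(s)$, integration by parts along rays gives $\mathrm E[\theta^T\nabla U_s]=d$. Hence
$$\mathrm E\big[\|\theta\|\,1\{\|\theta\|>R\}\big]\le\frac{12(1+14\kappa^2)d}{hR}=O_\kappa(R/A).$$
This proves the moment bound, and shows that the ball has probability $1-O_\kappa(1/A)$.

Let $\tilde Z(s)$ be the integral of $e^{-U_s}$ over the ball. Then
$$D(\nu|\mu)=\log\frac{Z(2)Z(0)}{Z(1)^2}\le\log\frac{\tilde Z(2)\tilde Z(0)}{\tilde Z(1)^2}+O_\kappa(1/A)\le\sup_{0\le s\le2}(\log\tilde Z)''(s)+O_\kappa(1/A).$$
The second derivative is the variance of $f$ under the density restricted to the ball. By the Brascamp–Lieb inequality [18], a density on a convex set whose potential has Hessian at least $\alpha\,\mathrm{Id}$ satisfies $\mathrm{Var}f\le\mathrm E\|\nabla f\|^2/\alpha$. Here $\alpha=h/6$ and $\|\nabla f\|\le2\kappa\sqrt{h/A}$ on the ball. The variance is therefore at most $24\kappa^2/A$. ∎

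**Lemma D.3.** *If $\mu$ is a log-concave density on $\mathbb R^d$ and the step from $\mu$ to $\nu$ is admissible, then $\mathrm{Ent}(\mu)-\mathrm{Ent}(\nu)\le C\sqrt d$.*

*Proof.* Every log-concave density satisfies $\mathrm{Var}_\mu(\log\mu)\le d$ [19]. Jensen's inequality gives $\mathrm{KL}(\nu|\mu)\le D(\nu|\mu)$. By Cauchy–Schwarz,
$$\mathrm{Ent}(\mu)-\mathrm{Ent}(\nu)=\mathrm{Cov}_\mu(\nu/\mu,\log\mu)+\mathrm{KL}(\nu|\mu)\le\sqrt{d(\mathcal E^{-1}-1)}+\log\mathcal E^{-1}.\qquad∎$$
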